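\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]

\title{A short proof, by convexity, of two optimal stopping theorems of Huang and Song}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Huang and Song priced an employee stock option and an American put option with a barrier for a regular diffusion on $(0,+\infty)$ such that $0$ is a natural boundary and $rx-\mu(x)$ is non-decreasing, where $\mu$ is the drift and $r>0$ is the interest rate. We give short proofs of both theorems from one identity and It\^o's formula. By the identity, a positive $r$-harmonic function with a critical point is strictly convex, so the first problem amounts to inscribing a convex curve in an angle. The convexity hypotheses of the original theorems turn out to hold automatically.
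\end{abstract}

\section{Introduction}

Fix $r>0$ and a Brownian motion $B$ on a filtered probability space. The price of an asset is a process $X$ in $\mathcal I\triangleq(0,+\infty)$ satisfying
\begin{equation}\label{sde}
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=x\in\mathcal I.
\end{equation}
All results below are proved under the standing assumption of Huang and Song \cite{HS}.

\medskip
\noindent{\bf Assumption A.}
\begin{enumerate}
\item[(i)] The coefficients $\mu$ and $\sigma>0$ are measurable, and \eqref{sde} has a unique strong solution, which lives in $\mathcal I$.
\item[(ii)] $\theta(x)\triangleq rx-\mu(x)$ is non-decreasing.
\item[(iii)] $X$ is regular and its boundary point $0$ is natural.
\end{enumerate}

The main theorem of \cite{HS}, Theorem 3.1 there, determines the value
\begin{equation}\label{eso}
V(x)\triangleq\sup_\tau E_x[e^{-r\tau}g(X_\tau)],\qquad g(x)\triangleq\max\{s,\,x-K\},
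\end{equation}
of an employee stock option (ESO). Here $0<K<l$ and $s\triangleq l-K$, the supremum runs over all stopping times, and nothing is paid on $\{\tau=+\infty\}$. Theorem 4.1 of \cite{HS} determines the value
\begin{equation}\label{put}
V_d(x)\triangleq\sup_\tau E_x[e^{-r\tau}(q-X_\tau)^+I_{\{\tau<\tau_d\}}],\qquad 0<x<d,
\end{equation}
of a put with strike $q>0$ and barrier $d>q$, where $\tau_d$ is the hitting time of $d$. For geometric Brownian motion these problems go back to Guo and Shepp \cite{GS} and to Karatzas and Wang \cite{KW}.

The solution of \eqref{eso} in \cite{HS} starts from the theorem of Dayanik and Karatzas \cite{DK}, which expresses $V$ through the least concave majorant of a transformed reward. Four lemmas describe this transform and its tangents. The majorant is then built by sliding a tangent in two cases, and by a separate argument in a third.

Other routes to two-sided rules are known. Johnson \cite{J} uses potentials of signed measures and the variational inequalities of Lamberton and Zervos \cite{LZ}, under a growth condition which confines \eqref{eso} to case (A1) below. Crocce and Mordecki \cite{CM} combine Dynkin's characterization with the Riesz representation, for rewards that are Green potentials. See also Lempa \cite{Le} for two-sided rules and Alvarez \cite{A10} for guaranteed payments under general diffusions. The most elementary method is due to Beibel and Lerche \cite{BL97,BL01} (see also \cite{CI}). They divide the reward by an $r$-harmonic function chosen so that the quotient has equal maxima on the two sides of the starting point. As noted in \cite{LZ}, this argument is local and does not by itself give the whole stopping region.

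Our proof rests on the observation that ordinary convexity supplies everything that the local argument leaves open. The reward is the maximum of two lines, and the relevant $r$-harmonic functions are strictly convex. Hence tangency to the two lines implies domination of the reward, and the curvature at the contact points gives the sign needed for It\^o's formula beyond them. One candidate then serves in all three cases, and uniqueness follows from its verification. We use no concave majorants, no representation of excessive functions and no general theorem on optimal stopping.

Two ingredients are borrowed, and both are proved here in full. The balancing of two maxima in Lemma \ref{exist} is the device of Beibel and Lerche. The link between monotonicity of $\theta$ and convexity is due to Alvarez \cite{A03}; Proposition \ref{identity} is a local form of it, which needs no transversality condition. In \cite{HS}, convexity of $V$ appears only after the main theorem, as a consequence of it. Our argument is specific to the rewards in \eqref{eso} and \eqref{put}, so it does not address the extension to other rewards mentioned in passing in \cite[Section 3]{HS}.

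Section 2 contains the identity. Problems \eqref{eso} and \eqref{put} are solved in Sections 3 and 4.

\section{Some preliminaries on $r$-harmonic functions}

We begin with classical facts (see \cite[Chapter II]{BS} and \cite[Sections 2 and 3]{LZ}). Put
$$\mathcal L\triangleq\tfrac12\sigma^2\frac{d^2}{dx^2}+\mu\frac d{dx},\qquad S'(x)\triangleq\exp\Big(-\int_1^x\frac{2\mu(y)}{\sigma^2(y)}\,dy\Big).$$
Here $\mu$ is locally bounded and $\sigma^{-2}$ is locally integrable.\footnote{The latter is taken for granted in \cite{HS}, and it follows from Assumption A. If $\sigma^{-2}$ were not integrable near $a$, the occupation formula would force the local time at $a$ to vanish. By Tanaka's formula and (ii), $e^{-rt}(X_t-a)^+$ (if $\mu(a)\le0$) or $e^{-rt}(a-X_t)^+$ (if $\mu(a)\ge0$) would be a supermartingale. It would vanish identically for $X_0=a$, contrary to regularity.} If $v$ is $C^1$ with a locally absolutely continuous derivative, It\^o's formula shows that
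\begin{equation}\label{ito}
e^{-rt}v(X_t)-\int_0^te^{-r\rho}(\mathcal L-r)v(X_\rho)\,d\rho\quad\text{is a local martingale.}
\end{equation}
We call such a function \emph{harmonic} if $(\mathcal L-r)v=0$ a.e. The harmonic functions are the linear combinations of two positive ones, $\psi$ and $\varphi$, with $\psi'>0>\varphi'$. Since $0$ is natural and $+\infty$ is never reached,
$$\psi(0^+)=0,\qquad\varphi(0^+)=+\infty,\qquad\psi(+\infty)=+\infty.$$
For harmonic $u$ the differential equation can be written as
\begin{equation}\label{ode}
\Big(\frac{u'}{S'}\Big)'=\frac{2ru}{\sigma^2S'},
\end{equation}
and the Wronskian $W\triangleq(\psi'\varphi-\psi\varphi')/S'$ is a positive constant. We set $F\triangleq\psi/\varphi$, an increasing bijection of $\mathcal I$.

\begin{proposition}\label{identity}
Let $u$ be harmonic and put $k_u\triangleq(ru-\mu u')/S'$, so that $u''$ has the sign of $k_u$ a.e. Then
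$$k_u(y)-k_u(x)=\int_x^y\frac{u'}{S'}\,d\theta,\qquad 0<x<y.$$
\end{proposition}

\begin{proof}
Let $p=u'/S'$. By \eqref{ode}, $(ru/S')'=rp+\mu p'$. As $p$ is continuous and $\mu$ has locally bounded variation, Riemann--Stieltjes integration by parts gives
$$dk_u=rp\,dx+\mu\,dp-d(\mu p)=p\,(r\,dx-d\mu)=p\,d\theta,$$
as claimed.
\end{proof}

\begin{corollary}\label{convex}
If $u$ is harmonic, $u(a)>0$ and $u'(a)=0$, then $k_u\ge k_u(a)>0$ on $\mathcal I$, so $u$ is strictly convex. Moreover, $\psi$ and $\varphi$ are convex.
\end{corollary}

\begin{proof}
Write $u=c_1\psi+c_2\varphi$. Since $u'(a)=0$, the two coefficients have the same sign, so $u>0$. By \eqref{ode}, $u'/S'$ is negative to the left of $a$ and positive to the right. Proposition \ref{identity} now gives $k_u\ge k_u(a)=ru(a)/S'(a)>0$.

For $\lambda>0$ the function $\psi+\lambda\varphi$ tends to $+\infty$ at both ends of $\mathcal I$. It therefore has a critical point and is convex. Let $\lambda\to0$, or divide by $\lambda$ and let $\lambda\to+\infty$.
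\end{proof}

\section{On the employee stock option}

Since $\psi$ is convex and strictly increasing, the limit
$$L_{+\infty}\triangleq\lim_{x\to+\infty}\frac{g(x)}{\psi(x)}$$
exists and is finite. For $0<a\le l$, let $u_a$ be the harmonic function with $u_a(a)=s$ and $u_a'(a)=0$. It is strictly convex by Corollary \ref{convex}. Its coefficient of $\psi$ is
$$A(a)\triangleq-\frac sW\,\frac{\varphi'(a)}{S'(a)}>0,$$
which is continuous and, by \eqref{ode}, strictly decreasing in $a$. Reading values at $+\infty$ as limits, we have
\begin{equation}\label{infty}
(g/u_a)(+\infty)=L_{+\infty}/A(a).
\end{equation}

The graph of $g$ is an angle with its vertex above $l$. We say that a harmonic function $u\ge g$ is \emph{inscribed}, with \emph{contact points} $x_1\in(0,l)$ and $x_2\in(l,+\infty]$, if
$$(g/u)(x_1)=(g/u)(x_2)=1.$$
At a finite contact point $u-g$ is minimal, so $u$ is tangent to $g$ there. In particular $u=u_{x_1}$.

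\begin{lemma}\label{exist}
An inscribed function exists.
\end{lemma}

\begin{proof}
For $\lambda>0$ the quotient $R_\lambda\triangleq g/(\psi+\lambda\varphi)$ extends continuously to $[0,+\infty]$, with $R_\lambda(0)=0$ and $R_\lambda(+\infty)=L_{+\infty}$. Put
$$\alpha(\lambda)\triangleq\max_{[0,l]}R_\lambda,\qquad\beta(\lambda)\triangleq\max_{[l,+\infty]}R_\lambda.$$
Both are continuous, because $R_{\lambda'}\le R_\lambda\le(\lambda'/\lambda)R_{\lambda'}$ for $\lambda<\lambda'$. As $\lambda\to0$ we have $\alpha(\lambda)\to s/\psi(0^+)=+\infty$, while $\beta(\lambda)\le\sup_{[l,+\infty)}g/\psi<+\infty$. For $\lambda=-\psi'(l)/\varphi'(l)$ the convex function $\psi+\lambda\varphi$ is minimal at $l$, so $\alpha(\lambda)=R_\lambda(l)\le\beta(\lambda)$. Hence $\alpha(\lambda)=\beta(\lambda)$ for some $\lambda>0$.

For this $\lambda$, let $u=\alpha(\lambda)(\psi+\lambda\varphi)$. Then $u\ge g$, and $g/u=1$ at a point of $(0,l]$ and at a point of $[l,+\infty]$. Neither point is $l$, since $u(l)=g(l)$ would force both $u'(l)\le0$ and $u'(l)\ge1$.
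\end{proof}

\begin{lemma}\label{verify}
Let $u$ be inscribed with contact points $x_1,x_2$. Then $V=u>g$ on $(x_1,x_2)$ and $V=g$ elsewhere; in particular, $x_1$, $x_2$ and $u$ are unique. If $x_2<+\infty$, then $\theta(x_2^-)>rK$ and the exit time from $(x_1,x_2)$ is optimal.
\end{lemma}

\begin{proof}
The function $u$ is strictly convex, $u'(x_1)=0$ and $u'(x_2)=1$. (If $x_2=+\infty$, the last equality holds because $u(x)/x\to1$.) So the non-negative functions $u-s$ and $u-(x-K)$ are strictly monotone on the open interval $(x_1,x_2)$, and thus $u>g$ there. If $x_2<+\infty$, Corollary \ref{convex} also gives
$$\theta(x_2^-)-rK=ru(x_2)-\mu(x_2^-)u'(x_2)\ge S'(x_2)\,k_u(x_1)>0.$$

Let $v=u$ on $(x_1,x_2)$ and $v=g$ elsewhere. Then $v\ge g$, and $v$ is $C^1$ with a locally absolutely continuous derivative. The function $(\mathcal L-r)v$ equals $-rs$ on $(0,x_1)$, $0$ on $(x_1,x_2)$, and $rK-\theta<0$ on $(x_2,+\infty)$. By \eqref{ito} and Fatou's lemma, $e^{-rt}v(X_t)$ is a non-negative supermartingale. Optional sampling yields $V\le v$.

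Outside $(x_1,x_2)$, stopping at once attains $v$. Now let $x_1<x<b\le x_2$ with $b$ finite, and let $\tau$ be the exit time from $(x_1,b)$. Up to time $\tau$ the process $e^{-rt}u(X_t)$ is a bounded martingale, and it tends to $0$ on $\{\tau=+\infty\}$. Since $(g/u)(x_1)=1\ge(g/u)(b)$,
$$E_x[e^{-r\tau}g(X_\tau)]\ge\frac{g(b)}{u(b)}\,E_x[e^{-r\tau}u(X_\tau)]=\frac{g(b)}{u(b)}\,u(x).$$
Take $b=x_2$ if $x_2$ is finite, and let $b\to+\infty$ otherwise.
\end{proof}

The two lemmas solve \eqref{eso}. It remains to express the answer in the terms of \cite{HS}, which uses the function $G\triangleq(g/\varphi)\circ F^{-1}$ and the point
$$x_g\triangleq\sup\big(\{l\}\cup\{x>l:\theta(x)\le rK\}\big),$$
beyond which $(\mathcal L-r)g$ is negative. Division by $\varphi$ shows that $c_1\psi+c_2\varphi$ is tangent to $g$ at $a$ exactly when the line $c_1y+c_2$ is tangent to $G$ at $F(a)$. In particular, $A(a)=G'(F(a)^-)$ for $a\le l$.

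Lemma \ref{exist} and \eqref{infty} give $A(x_1)\ge L_{+\infty}$. Hence, if $L_{+\infty}>A(l)$, there is a unique $a_*\in(0,l)$ with $A(a_*)=L_{+\infty}$, and we put
$$\Delta\triangleq\limsup_{x\to+\infty}\frac{g(x)-u_{a_*}(x)}{\varphi(x)}.$$
This is the asymptotic height of $G$ above its tangent at $F(a_*)$. It is written as a limit in \cite{HS}; the upper limit suffices here. The three cases of \cite{HS} are:

\medskip
\noindent(A1) $L_{+\infty}\le G'(F(l)^-)$;\\
(A2) $L_{+\infty}>G'(F(l)^-)$ and $\Delta>0$;\\
(A3) $L_{+\infty}>G'(F(l)^-)$ and $\Delta\le0$.

\begin{theorem}[Theorem 3.1 of \cite{HS}]\label{main}
Let Assumption A hold.
\begin{enumerate}
\item[(i)] In cases (A1) and (A2), exactly one pair $0<x_1<l<x_2<+\infty$ satisfies
\begin{equation}\label{system}
G'(F(x_1))=\frac{G(F(x_2))-G(F(x_1))}{F(x_2)-F(x_1)}=G'(F(x_2)).
\end{equation}
For this pair, $l\le x_g<x_2$ and
$$V(x)=\begin{cases}s,&0<x\le x_1,\\ c_1\psi(x)+c_2\varphi(x),&x_1<x<x_2,\\ x-K,&x\ge x_2,\end{cases}$$
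where
$$c_1=\frac{g(x_2)\varphi(x_1)-g(x_1)\varphi(x_2)}{\varphi(x_1)\psi(x_2)-\varphi(x_2)\psi(x_1)},\quad
c_2=\frac{g(x_1)\psi(x_2)-g(x_2)\psi(x_1)}{\varphi(x_1)\psi(x_2)-\varphi(x_2)\psi(x_1)}.$$
The time $\tau^\star=\inf\{t\ge0:X_t\notin(x_1,x_2)\}$ is optimal.
\item[(ii)] In case (A3), exactly one $x_1\in(0,l)$ satisfies
\begin{equation}\label{single}
(g/\varphi)'(x_1)=L_{+\infty}F'(x_1),
\end{equation}
and
$$V(x)=\begin{cases}s,&0<x\le x_1,\\ c_1\psi(x)+c_2\varphi(x),&x>x_1,\end{cases}$$
where $c_1=L_{+\infty}$ and $c_2=g(x_1)/\varphi(x_1)-L_{+\infty}F(x_1)$. The continuation region $\{V>g\}$ is $(x_1,+\infty)$, and the exit time from it is not optimal for any $x>x_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u=c_1\psi+c_2\varphi$ be the inscribed function and $x_1,x_2$ its contact points.

{\bf Step 1.} We show that $x_2=+\infty$ if and only if (A3) holds. If $x_2=+\infty$, then \eqref{infty} gives $L_{+\infty}=A(x_1)>A(l)$. So $u_{a_*}=u\ge g$, and $\Delta\le0$.

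Conversely, assume (A3). By \eqref{infty}, $(g/u_{a_*})(+\infty)=1$. The concave function $f(x)\triangleq x-K-u_{a_*}(x)$ is therefore $o(x)$ at $+\infty$, and hence non-decreasing. If $f(b)>0$ for some $b$, then $\Delta\ge f(b)/\varphi(b)>0$, because $\varphi$ decreases. Thus $f\le0$. As also $u_{a_*}\ge s$, the function $u_{a_*}$ is inscribed with contact points $a_*$ and $+\infty$. By uniqueness, $x_2=+\infty$.

{\bf Step 2.} In cases (A1) and (A2) the point $x_2$ is thus finite. A pair $a<l<b$ solves \eqref{system} exactly when some harmonic function is tangent to $g$ at both $a$ and $b$. So $(x_1,x_2)$ is a solution. For any solution $(a,b)$, the tangent function is $u_a$. Being convex, it lies above its tangent lines $s$ and $x-K$. It is therefore inscribed, and $(a,b)=(x_1,x_2)$. The equations $u(x_i)=g(x_i)$ give $c_1$ and $c_2$. Lemma \ref{verify} gives the rest of (i), since $\theta(x_2^-)>rK$ implies $x_g<x_2$.

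{\bf Step 3.} In case (A3) we have $x_1=a_*$, the only root in $(0,l)$ of $A=L_{+\infty}$. This equation is \eqref{single}. It gives $c_1$, the equality $u(x_1)=g(x_1)$ gives $c_2$, and Lemma \ref{verify} gives $V$ and $\{V>g\}$. Finally, for $x>x_1$ the exit time from $(x_1,+\infty)$ earns at most $s$, whereas $V(x)>g(x)\ge s$.
\end{proof}

We close with a supplement, which is not part of the theorem. If $+\infty$ is also a natural boundary, the cases can be told apart without computing $\psi$ or $\varphi$.

\begin{corollary}\label{criterion}
Suppose, in addition to Assumption A, that $\varphi(+\infty)=0$. Then (A3) holds if and only if $\theta\le rK$ on $\mathcal I$.
\end{corollary}

\begin{proof}
If $\theta\le rK$, Lemma \ref{verify} rules out a finite $x_2$. Conversely, suppose that $x_2=+\infty$ but $\delta\triangleq\theta(b)/r-K>0$ for some $b$. On $[b,+\infty)$ the function $f(x)\triangleq u(x)-(x-K)+\delta$ is decreasing, $f\ge\delta$, and $(\mathcal L-r)f=\theta-\theta(b)\ge0$. For $x>b$, the process $e^{-rt}f(X_t)$ stopped at $\tau_b$ is then a bounded submartingale, so
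$$\delta\le f(x)\le f(b)E_x[e^{-r\tau_b}]=f(b)\varphi(x)/\varphi(b).$$
This fails for large $x$.
\end{proof}

\begin{example}
For geometric Brownian motion with $\mu(x)=mx$ and $m\le r$, we have $\theta(x)=(r-m)x$ and $\varphi(+\infty)=0$. The stopping region is two-sided for $m<r$ and one-sided for $m=r$, in agreement with \cite{GS}.
\end{example}

\section{On the American put option with a barrier}

Proposition \ref{identity} also settles \eqref{put}. Let $h(x)\triangleq(q-x)^+$ and $w\triangleq\varphi-\psi/F(d)$. Then $w$ is harmonic, $w'<0$, $w(0^+)=+\infty$ and $w(d)=0$.

\begin{lemma}\label{root}
The function $Q(x)\triangleq w(x)+(q-x)w'(x)$ has exactly one zero $x_0$ in $(0,q)$. This point maximizes $h/w$ on $(0,d)$, and $\theta(x_0)<rq$.
\end{lemma}

\begin{proof}
The quotient $h/w$ is positive on $(0,q)$ and vanishes at $0^+$ and on $[q,d)$. It attains its maximum at some $x_0\in(0,q)$, and $Q(x_0)=0$ because $(h/w)'=-Q/w^2$ on $(0,q)$.

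Let $z\in(0,q)$ be any zero of $Q$. On $(0,q)$ the derivative $Q'=(q-x)w''$ has the sign of $k_w$ a.e., and $Q(q)=w(q)>0$. So $k_w>0$ somewhere in $(z,q)$. By Proposition \ref{identity}, $k_w$ is non-increasing. Hence $k_w>0$ on $(0,z]$, and $Q$ is strictly increasing there. No zero lies to the left of another, which proves uniqueness. Finally, $Q(x_0)=0$ gives
$$0<S'(x_0)k_w(x_0)=-w'(x_0)\big(rq-\theta(x_0)\big),$$
so $\theta(x_0)<rq$.
\end{proof}

\begin{theorem}[Theorem 4.1 of \cite{HS}]
Under Assumption A, exactly one $x_0\in(0,q)$ satisfies
\begin{equation}\label{x0}
\frac{(h'\psi-h\psi')(x_0)}{F(d)}=(h'\varphi-h\varphi')(x_0).
\end{equation}
The time $\tau^\star=\inf\{t\ge0:X_t\le x_0\}$ is optimal in \eqref{put}, and
$$V_d(x)=\begin{cases}q-x,&0<x\le x_0,\\[1mm] (q-x_0)\dfrac{\varphi(x)}{\varphi(x_0)}\cdot\dfrac{F(d)-F(x)}{F(d)-F(x_0)},&x_0<x<d.\end{cases}$$
\end{theorem}

\begin{proof}
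Equation \eqref{x0} says that $Q(x_0)=0$. The claimed value is the function $v$ equal to $h$ on $(0,x_0]$ and to $h(x_0)w/w(x_0)$ beyond $x_0$. By Lemma \ref{root}, $v$ is $C^1$, $v\ge h$ on $(0,d]$, and $(\mathcal L-r)v=(\theta-rq)I_{(0,x_0)}\le0$ a.e. By \eqref{ito}, $e^{-rt}v(X_t)$ stopped at $\tau_d$ is a non-negative supermartingale, so $V_d\le v$. Stopped at $\tau^\star\wedge\tau_d$, it is a bounded martingale. Since $v=h$ on $(0,x_0]$ and $v(d)=0$, the time $\tau^\star$ earns exactly $v(x)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{A03} Alvarez, L. H. R. On the properties of $r$-excessive mappings for a class of diffusions. {\em Ann. Appl. Probab.} 13 (2003), 1517--1533.

\bibitem{A10} Alvarez, L. H. R. Minimum guaranteed payments and costly cancellation rights: a stopping game perspective. {\em Math. Finance} 20 (2010), 733--751.

\bibitem{BL97} Beibel, M. and Lerche, H. R. A new look at optimal stopping problems related to mathematical finance. {\em Statist. Sinica} 7 (1997), 93--108.

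\bibitem{BL01} Beibel, M. and Lerche, H. R. Optimal stopping of regular diffusions under random discounting. {\em Theory Probab. Appl.} 45 (2001), 547--557.

\bibitem{BS} Borodin, A. N. and Salminen, P. {\em Handbook of Brownian Motion: Facts and Formulae}, 2nd edn. Birkh\"auser, Basel, 2002.

\bibitem{CI} Christensen, S. and Irle, A. A harmonic function technique for the optimal stopping of diffusions. {\em Stochastics} 83 (2011), 347--363.

\bibitem{CM} Crocce, F. and Mordecki, E. An algorithm to solve optimal stopping problems for one-dimensional diffusions. arXiv:1909.10257 (2019).

\bibitem{DK} Dayanik, S. and Karatzas, I. On the optimal stopping problem for one-dimensional diffusions. {\em Stochastic Process. Appl.} 107 (2003), 173--212.

\bibitem{GS} Guo, X. and Shepp, L. Some optimal stopping problems with nontrivial boundaries for pricing exotic options. {\em J. Appl. Probab.} 38 (2001), 647--658.

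\bibitem{HS} Huang, D. and Song, J. Some results on optimal stopping problems for one-dimensional regular diffusions. arXiv:1707.02524 (2017).

\bibitem{J} Johnson, T. C. The solution of discretionary stopping problems with applications to the optimal timing of investment decisions. arXiv:1210.2617 (2012).

\bibitem{KW} Karatzas, I. and Wang, H. A barrier option of American type. {\em Appl. Math. Optim.} 42 (2000), 259--279.

\bibitem{LZ} Lamberton, D. and Zervos, M. On the optimal stopping of a one-dimensional diffusion. {\em Electron. J. Probab.} 18 (2013), no. 34, 1--49.

\bibitem{Le} Lempa, J. A note on optimal stopping of diffusions with a two-sided optimal rule. {\em Oper. Res. Lett.} 38 (2010), 11--16.
\end{thebibliography}
\end{document}
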